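# Drawing the Wasserstein Discriminator of a Dirichlet Process Posterior Exactly from Generator Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian non-parametric learning (BNPL) trains a generator against a draw from a Dirichlet process (DP) posterior. The optimal Wasserstein discriminator for this comparison depends on infinitely many atoms and on a generator law that can only be sampled. We show that it can nevertheless be drawn exactly. For every DP with an integrable base measure and every generator with values in a given compact set, finitely many generator samples determine a draw to any prescribed tolerance, with probability one. No such guarantee is possible for the empirical distribution or its bootstrap resamples. Among reweighting schemes with a density, it is possible precisely when small neighbourhoods have polynomially large probability. We also give an explicit urn sampler whose expected error at the data is $O(1/m)$ after $m$ generator samples, uniformly over dimensions and generators. When the prior concentration is at most one, this sampler encloses the exact draw in nested sets, and this threshold is sharp.

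## 1. Introduction

A Wasserstein generative adversarial network compares the data with the law $G$ of a generator through a 1-Lipschitz function, the discriminator. In practice this function is fitted to finite samples, which is known to bias training (Bellemare et al., 2017; Stanczuk et al., 2021).

Fazeli-Asl and Zhang (2023) brought this construction into BNPL. They replace the empirical distribution by a draw $P$ from a DP posterior and require only that $G$ can be simulated. Their discriminator compares a finite approximation of $P$ with a generated sample, and their consistency guarantees are asymptotic. They also argue that the DP is preferable to resampling the data.

Behind their approximation stands a random function, the optimal discriminator between the untruncated $P$ and $G$ itself. *Can this function be drawn exactly when $G$ is available only through samples?* For a fixed data distribution it cannot. With two equally weighted data points, the discriminator encodes a median under $G$, and no finite sample locates a median with certainty. Infinitely many atoms would seem to make matters worse.

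We prove that under the DP the answer is yes.

- Every DP posterior with an integrable base measure admits a sampler that determines the discriminator to every positive tolerance, with zero probability of error (Theorem 4). Tolerance zero is unattainable in general (Proposition 5).
- An explicit Pólya urn converges to an exact draw, with a dimension-free $1/m$ rate at the data. For prior concentration $a\le1$, it also certifies its own error (Theorem 7).
- Among absolutely continuous reweightings of the data, we characterize those that admit an exact sampler. Equal weights and resampling admit none (Theorem 8).

The closest earlier result, due to Xu (2026), covers the Bayesian bootstrap, which is the case $a=0$. Our general sampler rests on a Bernoulli factory whose unknown is an entire distribution. It is an existence result, and we claim no useful bound on its cost.

Section 2 reviews the background and defines exactness. Section 3 constructs the general sampler, and Section 4 gives the urn. Section 5 compares the DP with other reweighting schemes and shows which restrictions are sharp. Section 6 concludes, and the appendix contains the Bernoulli factory.

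## 2. Background Work

### 2.1 Wasserstein Discriminators

Let $\mathcal Y\subset\mathbb R^d$ be compact. For the generator of Fazeli-Asl and Zhang, $\mathcal Y=[-1,1]^d$. Let $\mathcal G$ be the set of all probability measures on $\mathcal Y$, which is compact under the Wasserstein distance $\mathrm W$.

Let $P$ be a probability measure with finite mean on a closed set $\mathfrak X\subset\mathbb R^d$, and fix $o\in\mathfrak X$. The set $\mathcal L$ of 1-Lipschitz functions on $\mathbb R^d$ vanishing at $o$ is compact under locally uniform convergence. Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10) gives

$$
\mathrm W(P,G)=\min_\gamma\int\|x-y\|\,d\gamma=\max_{D\in\mathcal L}\int D\,d(P-G),
$$

where $\gamma$ ranges over couplings of $P$ and $G$. The *slack* of $D$ is

$$
S_D(x,y)=\|x-y\|-D(x)+D(y)\ge0 .
$$

It is 2-Lipschitz in each variable. We use two standard facts.

**(F1)** We have $\int S_D\,d\gamma=\int\|x-y\|\,d\gamma-\int D\,d(P-G)$. Hence $D$ and $\gamma$ are both optimal if and only if $S_D$ vanishes on the support of $\gamma$.

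**(F2)** If $P_k\to P$ and $G_k\to G$ in $\mathrm W$, and $D_k$ is optimal for $(P_k,G_k)$, then every limit point of $(D_k)$ is optimal for $(P,G)$. Indeed, $\int D_k\,d(P-G)\to\mathrm W(P,G)$, and dominated convergence applies.

Only the values of a discriminator on $\mathfrak X$ are needed: if $D$ is optimal, so is $y\mapsto\sup_{x\in\mathfrak X}\{D(x)-\|x-y\|\}$. We therefore put

$$
\rho(D,D')=\sup_{x\in\mathfrak X}\frac{|D(x)-D'(x)|}{(1+\|x-o\|)^2}.
$$

Identifying functions that agree on $\mathfrak X$ turns $\mathcal L$ into a compact metric space $(\mathcal D,\rho)$.

### 2.2 Dirichlet Process Posterior

Given data $x_1,\dots,x_n$, the prior $DP(a,H)$ has posterior $DP(\alpha,H^*)$, where

$$
\alpha=a+n,\qquad H^*=\frac{1}{a+n}\Big(aH+\sum_{i=1}^n\delta_{x_i}\Big)
$$

(Ferguson, 1973). We assume $\int\|x\|\,dH^*<\infty$ and take $\mathfrak X=\operatorname{supp}H^*$. A non-degenerate Gaussian $H$ with $a>0$ gives $\mathfrak X=\mathbb R^d$.

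For every $L$, stick-breaking (Sethuraman, 1994) writes a draw as

$$
P=\sum_{l=1}^LJ_l\delta_{Z_l}+RP',\qquad R=1-\sum_{l=1}^LJ_l. \tag{1}
$$

Here $Z_1,Z_2,\dots$ are i.i.d. from $H^*$, the measure $P'$ has the law of $P$, and $J_{1:L}$, $Z_{1:L}$, $P'$ are independent. The stick fractions are i.i.d. $\mathrm{Beta}(1,\alpha)$, so $J_{1:L}$ has density

$$
\alpha^LR^{\alpha-1}\prod_{l=1}^{L-1}(1-J_1-\dots-J_l)^{-1}\ \ge\ \alpha^LR^\alpha \tag{2}
$$

on the set where all $J_l$ and $R$ are positive.

The posterior also has an urn representation (Blackwell and MacQueen, 1973). Set $X_i=x_i$ for $i\le n$. For $m\ge n$, let $X_{m+1}$ be a fresh draw from $H$ with probability $a/(a+m)$, and a copy of each $X_i$, $i\le m$, with probability $1/(a+m)$. Then there is $P\sim DP(\alpha,H^*)$ given which $X_{n+1},X_{n+2},\dots$ are i.i.d. from $P$.

### 2.3 Exact Simulation

A *sampler* is a measurable randomized procedure that reads i.i.d. draws $Y_1,Y_2,\dots$ from $G$. It knows the law of $P$ but has no other information about $G$. We count generator samples and do not restrict other computation. Our notion of exactness is the $\varepsilon$-strong simulation of Beskos et al. (2012).

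**Definition 1.** A sampler is *exact* for the random measure $P$ if the following holds for every $G\in\mathcal G$. Almost surely, it outputs $\widehat D_1,\widehat D_2,\dots\in\mathcal D$, each after finitely many samples. Moreover, its output can be coupled with $P$ and a discriminator $D$ optimal for $(P,G)$ so that

$$
\Pr\{\rho(\widehat D_k,D)\le2^{-k}\text{ for all }k\}=1 .
$$

An exact sampler decides in finite time whether $D$ lies in a given set, provided that the boundary of the set has probability zero.

For fixed discrete $P$ and regular $G$, empirical potentials satisfy a central limit theorem at rate $m^{-1/2}$ (del Barrio et al., 2024). Flat Dirichlet weights allow more. Let $p_i$ be the least cost of matching $n-1$ generator samples to the data other than $x_i$. Xu (2026, Section 2.1) shows that, in the absence of ties, the cells of $y\mapsto\arg\min_i\{\|x_i-y\|+p_i\}$ have exactly $\mathrm{Dir}(1,\dots,1)$ masses under $G$. Ndiaye (2025) uses a partition of this kind for conformal prediction.

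Xu's result answers our question for $a=0$, but it requires finitely many atoms with integer Dirichlet parameters. We do not invoke it, although Section 4 uses the same exchangeability principle. The nested sets in that section also resemble the random polytopes of Dempster (1966). Perfect simulation of linear functionals of a DP, where no unknown $G$ appears, is studied by Guglielmi et al. (2002).

A *Bernoulli factory* turns coins of unknown bias $q$ into a coin of bias $f(q)$. Keane and O'Brien (1994) characterized the attainable $f$, and Paes Leme and Schneider (2023) treated finitely many unknown biases. The appendix adapts the Keane–O'Brien iteration to functions of $G$.

## 3. An Exact Sampler for the Optimal Discriminator

We first show that the target is well defined, even when $G$ has atoms or disconnected support.

**Lemma 2.** *Let $P\sim DP(\alpha,H^*)$. For every $G\in\mathcal G$, almost surely all optimal discriminators for $(P,G)$ define the same element $D_{P,G}$ of $\mathcal D$.*

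**Proof.** Fix $L\ge2$ in (1), and condition on $Z_{1:L}$, $P'$, $J_2,\dots,J_{L-1}$ and $J_1+J_L$. Then $\mathrm W(P,G)$ is a convex function of $J_L$. For every optimal $D$, the difference $D(Z_L)-D(Z_1)$ is a subgradient of this function. Since $J_L$ has a conditional density, it is almost surely a point of differentiability.

Thus all optimal discriminators have the same differences $D(Z_L)-D(Z_1)$ for every $L$. The $Z_L$ are almost surely dense in $\mathfrak X$, and $D(o)=0$ fixes the constant. ∎

By (F2), the set of $P$ with a unique optimizer is Borel, and $P\mapsto D_{P,G}$ is continuous on it.

The next lemma is the geometric step. Once $G$ puts mass $q$ on each of finitely many fixed balls, the discriminator is controlled on a neighbourhood of radius proportional to $q$. The remaining mass of $G$ may lie anywhere.

**Lemma 3.** *Suppose that the optimal discriminator for $(P_0,G_0)$ is unique in $\mathcal D$ and belongs to an open set $U$. There exist $\eta>0$, points $u_1,\dots,u_L\in\mathfrak X$, and open balls $B_1,\dots,B_L$ of positive $G_0$-measure with the following property.*

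*Let $G\in\mathcal G$ satisfy $q:=\min_lG(B_l)>0$, and let $z_l\in\mathfrak X$ satisfy $\|z_l-u_l\|<\eta$. Then there is a probability measure $Q$ on $\{z_1,\dots,z_L\}$ such that, whenever $\mathrm W(P,Q)\le\eta q$, every optimal discriminator for $(P,G)$ belongs to $U$.*

**Proof.** Let $D_0\in\mathcal L$ and $\gamma_0$ be optimal for $(P_0,G_0)$. The set of $D\in\mathcal L$ whose class lies outside $U$ is compact. By (F1) and uniqueness, each such $D$ has positive slack at some point of $\operatorname{supp}\gamma_0$. A finite subcover gives $\kappa>0$ and pairs $(u_l,v_l)\in\operatorname{supp}\gamma_0$, $1\le l\le L$, such that

$$
\max_lS_D(u_l,v_l)\le\kappa\quad\Longrightarrow\quad D\in U. \tag{3}
$$

Put $\eta=\kappa/(6L+4)$, and let $B_l$ be the open ball of radius $\eta$ about $v_l$.

Given $G$ and $z_{1:L}$, write $G_l=G(\cdot\mid B_l)$. Since $G\ge qG_l$ for every $l$, the measure $G'=G-\frac qL\sum_lG_l$ is non-negative. Define

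$$
\widetilde D(y)=\max_l\{D_0(z_l)-\|z_l-y\|\}.
$$

This function is 1-Lipschitz, is at most $D_0$, and equals $D_0$ at each $z_l$.

Construct a coupling $\gamma$ by sending $\frac qLG_l$ to $z_l$ for each $l$, and sending each $y$ under $G'$ to the first $z_l$ that attains the maximum. Let $Q$ be the resulting measure on the $z_l$.

The slack of $\widetilde D$ vanishes on the part of $\gamma$ coming from $G'$. The other part has mass $q$, and there $S_{\widetilde D}(z_l,y)\le S_{D_0}(z_l,y)\le4\eta$. By (F1),

$$
\int\|x-y\|\,d\gamma\le\mathrm W(Q,G)+4\eta q .
$$

If $D$ is optimal for $(P,G)$ and $\mathrm W(P,Q)\le\eta q$, then

$$
\int D\,d(Q-G)\ge\mathrm W(P,G)-\eta q\ge\mathrm W(Q,G)-2\eta q .
$$

Subtracting gives, for every $l$,

$$
\frac qL\big(S_D(u_l,v_l)-4\eta\big)\le\int S_D\,d\gamma\le6\eta q .
$$

Hence $S_D(u_l,v_l)\le\kappa$, and (3) applies. ∎

Call $f:\mathcal G\to[0,1]$ *polynomially positive* if, whenever $f(G_0)>0$, there are $c>0$ and open sets $B_1,\dots,B_L$ of positive $G_0$-measure, not necessarily distinct, such that

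$$
f(G)\ge c\prod_{l=1}^LG(B_l)\qquad\text{for all }G\in\mathcal G. \tag{4}
$$

Theorem 9 in the appendix shows that a sampler can flip a coin of bias $f(G)$ whenever $f$ is continuous and both $f$ and $1-f$ are polynomially positive. This leads to the main result.

**Theorem 4.** *For every $\alpha>0$ and every $H^*$ with finite mean, $P\sim DP(\alpha,H^*)$ admits an exact sampler.*

**Proof.** For continuous $\chi:\mathcal D\to[0,1]$, put $f_\chi(G)=E[\chi(D_{P,G})]$.

*Step 1: continuity.* If $G_k\to G$, then Lemma 2, (F2) and compactness give $D_{P,G_k}\to D_{P,G}$ almost surely. Thus $f_\chi$ is continuous.

*Step 2: polynomial positivity.* Suppose $f_\chi(G_0)>0$. Some realization $P_0$ has a unique optimizer $D_0$ with $\chi(D_0)>0$. Apply Lemma 3 to $U=\{\chi>\chi(D_0)/2\}$, and use (1) with the resulting $L$. Put

$$
b=\int\|x\|\,dH^*,\qquad r=\eta+\max_l\|u_l\|.
$$

Consider the event that $\|Z_l-u_l\|<\eta$ for every $l\le L$ and $\int\|x\|\,dP'\le2b$. It has positive probability, by independence, Markov's inequality and $u_l\in\operatorname{supp}H^*$. This probability does not depend on $G$.

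Fix $Z_{1:L}$ and $P'$ in this event, and fix $G$ with $q=\min_lG(B_l)>0$. Let $Q=\sum_lw_l\delta_{Z_l}$ be the measure from Lemma 3, and set $t=\eta q/(2r+2b)\le1/2$. On the box

$$
(1-t)w_l<J_l<(1-t)w_l+\frac t{2L},\qquad 1\le l\le L,
$$

we have $t/2\le R\le t$. By (2), the box has probability at least $\alpha^L(t/2)^\alpha(t/2L)^L$.

On this box, $P-(1-t)Q$ is a non-negative measure of mass $t$ and first moment at most $t(r+2b)$. The measure $tQ$ has first moment at most $tr$. Therefore $\mathrm W(P,Q)\le t(2r+2b)=\eta q$, and so $D_{P,G}\in U$. For some $c>0$ independent of $G$, it follows that

$$
f_\chi(G)\ge cq^{\alpha+L}\ge c\prod_lG(B_l)^{\lceil\alpha\rceil+L}.
$$

This also holds when $q=0$, so it proves (4). Since $1-f_\chi=f_{1-\chi}$, Theorem 9 provides a coin of bias $f_\chi(G)$ for every $\chi$.

*Step 3: from coins to a draw.* For each $k$, choose a finite set $\mathcal N_k\subset\mathcal D$ and a continuous partition of unity $(\chi_{k,e})_{e\in\mathcal N_k}$ such that $\chi_{k,e}$ vanishes outside the ball of radius $2^{-k}$ about $e$.

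Given $D_{P,G}$, imagine choosing $\widehat D_k=e$ with probability $\chi_{k,e}(D_{P,G})$, independently over $k$. This sequence meets all the tolerances in Definition 1. Its law is given by

$$
\Pr\{\widehat D_1=e_1,\dots,\widehat D_k=e_k\}=f_{\chi_{1,e_1}\cdots\chi_{k,e_k}}(G). \tag{5}
$$

The sampler reproduces this law by rejection. Having output $e_1,\dots,e_{k-1}$, it proposes $e_k$ uniformly from $\mathcal N_k$ and flips a coin with bias (5), repeating until a coin shows heads. The biases sum over $e_k$ to the probability of the prefix, which is almost surely positive. Hence the loop ends, and its output has the correct conditional law. Equality in law gives the required coupling. ∎

The theorem also covers the finite Dirichlet approximation used by Fazeli-Asl and Zhang. Given its locations, that approximation is a DP with a discrete base measure.

For $a=0$, Xu's construction returns the discriminator with tolerance zero. This cannot be extended to a Gaussian base measure.

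**Proposition 5.** *Let $d\ge2$ and $a>0$, let $H$ be a non-degenerate Gaussian, and let $\mathcal Y$ have non-empty interior. No sampler halts almost surely, for every $G$, with an output distributed as $D_{P,G}$.*

**Proof.** Choose distinct $y_0,y_1\in\mathcal Y$ on a line containing no data point. For $G_0=\delta_{y_0}$, the discriminator is almost surely $D_0(x)=\|x-y_0\|-\|o-y_0\|$. Under $G_0$, the sampler therefore outputs $D_0$ within $M$ samples with positive probability, for some $M$.

The same is true under $G=(\delta_{y_0}+\delta_{y_1})/2$, since the first $M$ samples may all equal $y_0$. But $S_{D_0}(x,y_1)=0$ only for $x$ on the chosen line. By (F1), optimality of $D_0$ for $(P,G)$ would force $P$ to give that line mass at least $1/2$. Its mass is almost surely zero. ∎

## 4. A Pólya Urn Driven by the Generator

We now give an explicit construction. It runs the Blackwell–MacQueen urn, but lets each new generator sample choose, through an optimal matching, which point is copied. Put

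$$
\mu_m=\frac{(a-1)_+}{a+m},\qquad \lambda_m=\min\Big\{1,\frac{a(m+1)}{a+m}\Big\}.
$$

**Algorithm 1.** Set $X_i=x_i$ and draw $Y_i\sim G$ for $i\le n$. For $m=n,n+1,\dots$:

1. Draw $Y_{m+1}\sim G$.
2. With probability $\mu_m$, draw $X_{m+1}\sim H$ and skip the remaining lines. Call such a step *forced*.
3. Draw a candidate $X_0$. With probability $\lambda_m$ it comes from $H$, and otherwise it copies a uniformly chosen member of $X_{1:m}$.
4. Choose uniformly among the minimum-cost matchings of $X_{0:m}$ with $Y_{1:m+1}$.
5. Let $X_{m+1}$ copy the partner of $Y_{m+1}$, and discard $X_0$.

Let $\mathcal K_m\subset\mathcal L$ be the set of optimal discriminators between the empirical distributions of $X_{1:m}$ and $Y_{1:m}$. By (F1), this set is defined by difference constraints, so its upper and lower envelopes can be computed by shortest paths.

**Lemma 6.** *Let $\tau$ be an optimal matching of $u_{1:m}$ with $v_{1:m}$, and let $\sigma$ be an optimal matching of $u_{0:m}$ with $v_{0:m}$. Some $D\in\mathcal L$ has zero slack on both matchings.*

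**Proof.** On each side, list the points with indices $1,\dots,m$ twice and the point with index $0$ once. A matching of these lists defines a bipartite multigraph in which $u_0$ and $v_0$ have degree one and all other vertices have degree two. It consists of even cycles and one odd path from $u_0$ to $v_0$.

Taking alternate edges splits this graph into a matching of the larger problem and a matching of the smaller one. Its cost is therefore at least that of $\sigma$ and $\tau$ together. So their union is an optimal matching of the enlarged lists, and hence an optimal coupling by Birkhoff's theorem. Now apply (F1). ∎

**Theorem 7.** *For every $a\ge0$, $n\ge1$ and $G\in\mathcal G$, Algorithm 1 has the following properties.*

*i. Almost surely, the empirical distribution of $X_{1:m}$ converges in $\mathrm W$ to a measure $P\sim DP(a+n,H^*)$, and $\sup_{D\in\mathcal K_m}\rho(D,D_{P,G})\to0$.*

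*ii. For distinct $i,j\le n$, write $\Delta(D)=D(x_i)-D(x_j)$. For every $m\ge n$,*

$$
E\Big[\sup_{D\in\mathcal K_m}|\Delta(D)-\Delta(D_{P,G})|\Big]\le2\max(1,a)\,\frac{a+n-1}{a+m-1}\,\|x_i-x_j\|. \tag{6}
$$

*iii. If $a\le1$, the sets $\mathcal K_m$ decrease, and almost surely each contains a representative of $D_{P,G}$. An exact sampler is obtained by reporting, for each $k$, a member of the first $\mathcal K_m$ with $\rho$-diameter at most $2^{-k}$.*

**Proof.** (i) Let $\mathcal F_m$ record $X_{1:m}$, the earlier index that each copied point descends from, and which steps were forced. We show by induction that the multiset $\{Y_1,\dots,Y_m\}$ is independent of $\mathcal F_m$. This holds at $m=n$, and forced steps preserve it.

At an unforced step, condition on $\mathcal F_m$ and on the choice of $X_0$. By induction, given also the multiset $\{Y_1,\dots,Y_{m+1}\}$, the new sample is a uniformly chosen member. The matching is chosen without regard to which member is new. The index of its partner is therefore uniform on $\{0,\dots,m\}$, independently of the multiset, $X_0$ and $\mathcal F_m$. This completes the induction.

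It also shows that, given $\mathcal F_m$, the point $X_{m+1}$ is a fresh draw from $H$ with probability

$$
\mu_m+\frac{(1-\mu_m)\lambda_m}{m+1}=\frac a{a+m}.
$$

Otherwise it copies a uniformly chosen earlier point. Thus $(X_m)$ is the Blackwell–MacQueen urn. The two empirical distributions converge in $\mathrm W$ to $P$ and $G$, and (i) follows from (F2) and Lemma 2.

(iii) Let $\tau$ be an optimal matching at time $m$. At an unforced step, Lemma 6 gives a function with zero slack on $\tau$ and on $(X_{m+1},Y_{m+1})$. These pairs therefore form an optimal matching at time $m+1$, and every member of $\mathcal K_{m+1}$ has zero slack on $\tau$. At a forced step, the lemma applies directly to the matchings at times $m$ and $m+1$. Hence

$$
\mathcal K_{m+1}\subset\mathcal K_m\ \text{ at unforced steps},\qquad
\mathcal K_{m+1}\cap\mathcal K_m\ne\varnothing\ \text{ at forced steps}. \tag{7}
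$$

If $a\le1$, no step is forced. The compact sets $\mathcal K_m$ then have a common element, which represents $D_{P,G}$ by (i). Their diameters tend to zero, again by (i).

(ii) Put $\ell=\|x_i-x_j\|$, and let $I_m$ be the interval $\Delta(\mathcal K_m)$. Let $N_m$ count the urn points descending from indices $i$ and $j$, including those two.

Condition on the set of their indices, all other urn points, the forced steps and the multiset of generator samples. The split between the two families is a Pólya urn started from $(1,1)$. So the number $k$ descending from $i$ is uniform on $\{1,\dots,N_m-1\}$.

Let $A(k)$ be the least total matching cost when $k$ of these points are placed at $x_i$ and the rest at $x_j$. For $D\in\mathcal K_m$, duality gives $A(k\pm1)\ge A(k)\pm\Delta(D)$. Consequently,

$$
|I_m|\le A(k+1)-2A(k)+A(k-1).
$$

The right side telescopes over $k$, and each first difference of $A$ has absolute value at most $\ell$. The conditional expectation of $|I_m|$ is thus at most $2\ell/(N_m-1)$.

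The count $N_m$ starts at $N_n=2$ and increases by one with probability $N_m/(a+m)$. Therefore

$$
E\Big[\frac1{N_{m+1}-1}\,\Big|\,\mathcal F_m\Big]=\frac{a+m-1}{a+m}\cdot\frac1{N_m-1},
\qquad
E\Big[\frac1{N_m-1}\Big]=\frac{a+n-1}{a+m-1}.
$$

By (7) and (i), the supremum in (6) is at most

$$
|I_m|+\sum_{t\ge m}\mathbf 1\{\text{step }t\to t+1\text{ is forced}\}\,|I_{t+1}|.
$$

The decision to force step $t\to t+1$ is independent of $N_t$, and a forced step leaves this count unchanged. The expectation of the last display is therefore at most

$$
2\ell(a+n-1)\Big[\frac1{a+m-1}+\sum_{t\ge m}\frac{(a-1)_+}{(a+t)(a+t-1)}\Big].
$$

The sum telescopes to $(a-1)_+/(a+m-1)$, which gives (6). ∎

The bound needs no smoothness or connectedness of $G$, and its constant does not involve $d$. A rate faster than $m^{-1/2}$ is possible because $P$ is constructed together with the generator sample.

## 5. Comparative Analysis

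### 5.1 The DP Compared to Other Reweighting Schemes

The next theorem identifies the property of Dirichlet weights that permits exact simulation. Its first part uses a contamination argument of the kind found in Jacob and Thiery (2015).

**Theorem 8.** *Let $\mathcal Y$ be convex and contain $\mathfrak X=\{x_1,\dots,x_n\}$, a set of $n\ge2$ distinct points. Let $P=\sum_iJ_i\delta_{x_i}$, where all the weights are simultaneously positive with positive probability. Consider the condition that, for some $c,C>0$,*

$$
\Pr\{J_i\ge(1-q)w_i\text{ for all }i\}\ge cq^C \tag{8}
$$

*for every probability vector $w$ and every $q\in(0,1]$.*

*i. If $P$ admits an exact sampler, then (8) holds.*

*ii. If (8) holds and $J$ has a density on the simplex, then $P$ admits an exact sampler.*

**Proof.** (i) Choose a vector $w^0$ with positive entries in the support of the law of $J$. Take a Euclidean minimum spanning tree of $\mathfrak X$. The nearest data points to the midpoint of any tree edge are its endpoints. Indeed, a closer point would be joined to both endpoints by shorter edges, contradicting minimality.

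For small $\beta>0$, let $G_0$ put mass $2\beta$ at each midpoint and mass $w_i^0-\beta\deg(i)$ at $x_i$. Couple it with $\sum_iw_i^0\delta_{x_i}$ by splitting each midpoint equally between its endpoints and leaving the other mass in place. The function $-\operatorname{dist}(\cdot,\mathfrak X)$ has zero slack on this coupling, so the coupling is optimal. By (F1), every optimal discriminator takes equal values at the ends of each tree edge. It therefore vanishes on $\mathfrak X$.

Let $\delta=\min_{i\ne j}\|x_i-x_j\|$, and choose $k$ so that a $\rho$-error of $2^{-k}$ implies an error of at most $\delta/8$ on $\mathfrak X$. By (F2), when $J$ is close enough to $w^0$, all optimal discriminators for $(P,G_0)$ satisfy $\max_i|D(x_i)|\le\delta/8$. Hence, for some $M\ge1$, the sampler has probability $c>0$ under $G_0$ of producing, within $M$ samples, an output with $\max_i|\widehat D_k(x_i)|\le\delta/4$.

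Now take

$$
G=qG_0+(1-q)\sum_iw_i\delta_{x_i}.
$$

Since $G^{\otimes M}\ge q^MG_0^{\otimes M}$, the same event has probability at least $cq^M$ under $G$. On it, the coupled optimal discriminator satisfies $\max_i|D(x_i)|\le3\delta/8$, so $S_D(x_j,x_i)>0$ whenever $j\ne i$. An optimal coupling must then leave the $G$-mass at each $x_i$ in place. Thus $J_i\ge(1-q)w_i$ for every $i$, which proves (8).

(ii) The proof of Lemma 2 applies to each pair of weights and gives uniqueness. In Step 2 of Theorem 4, take $z_l=u_l$. The inequality $P\ge(1-t)Q$ implies $\mathrm W(P,Q)\le t\operatorname{diam}\mathfrak X$. So (8), applied with $t=q\min\{1,\eta/\operatorname{diam}\mathfrak X\}$, supplies the polynomial lower bound. Steps 1 and 3 are unchanged. ∎

Condition (8) fails whenever $J$ takes finitely many values. This excludes the empirical distribution and the resampling counterpart considered by Fazeli-Asl and Zhang. It also excludes any fixed vector of positive weights, so the weights cannot be drawn first and then passed to an exact solver.

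A positive density is not sufficient either. If $J_i\propto e^{\xi_i}$ with independent standard normal $\xi_i$, then $\Pr\{J_1\ge1-q\}$ decays faster than every power of $q$.

### 5.2 A Two-Point Example

Let $\mathcal Y=[0,1]$, $n=1$, $x_1=1$, $H=\delta_0$ and $a>0$. Then

$$
P=V\delta_0+(1-V)\delta_1,\qquad \Pr\{V\le t\}=t^a .
$$

The function $y\mapsto|y-G^{-1}(V)|$ has zero slack on the monotone coupling, so

$$
D_{P,G}(1)-D_{P,G}(0)=1-2G^{-1}(V). \tag{9}
$$

**The threshold $a=1$ is sharp.** Take $G$ uniform. Every $D\in\mathcal K_1$ satisfies $D(1)-D(Y_1)=1-Y_1$, and hence $D(1)-D(0)\ge1-2Y_1$. If $\mathcal K_1$ contains a representative of $D_{P,G}$ almost surely, then (9) gives $V\le Y_1$. This requires $t^a\ge t$ on $[0,1]$. For $a>1$, the enclosure in Theorem 7(iii) thus fails under every coupling.

**Long runs cannot be avoided.** Let $a<1$ and $G_q=q\delta_0+(1-q)\delta_1$. The difference (9) equals $1$ with probability $q^a$, and $-1$ otherwise. Let $M$ be the number of samples that an exact sampler needs to determine its sign under $G_0$, where it is always $-1$. Couple the two input streams so that each entry differs independently with probability $q$. Then

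$$
q^a\le E[1-(1-q)^M]\le q^bE[M^b],\qquad 0<b\le1 .
$$

Letting $q\to0$ shows that $E[M^b]=\infty$ for every $b>a$.

Algorithm 1 determines the sign as soon as a point at $0$ enters the urn. That waiting time has tail $\prod_{t=1}^{m-1}t/(t+a)\asymp m^{-a}$, so its tail exponent is optimal in this example.

## 6. Conclusion

The optimal discriminator of a DP posterior can be drawn from generator samples to every positive tolerance, with no probability of error and no truncation bias. The empirical distribution and its bootstrap resamples do not have this property. This gives a precise sense in which the DP offers something that resampling cannot.

Our results concern the full 1-Lipschitz class and do not address its approximation by a network. For $a>1$, the explicit sampler has a dimension-free error bound but no almost-sure certificate, while the certified sampler has no useful cost bound. Combining the two remains open. It would also be interesting to determine when Theorem 9 yields exact draws of the generator parameter itself.

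## Appendix A. A Bernoulli Factory for an Unknown Distribution

**Theorem 9.** *Let $f:\mathcal G\to[0,1]$ be continuous, with both $f$ and $1-f$ polynomially positive. There is a sampler that, for every $G\in\mathcal G$, halts almost surely and returns a Bernoulli variable with mean $f(G)$.*

**Proof.** Write $\widehat G_M$ for the empirical distribution of $M$ samples. We first show that, for all sufficiently large $M$,

$$
\Pr\{f(\widehat G_M)\ge1/3\}\le4f(G)\qquad\text{for every }G\in\mathcal G. \tag{10}
$$

The set $\{f\ge1/3\}$ is compact, and we may assume that it is non-empty. For open $B$, the map $G\mapsto G(B)$ is lower semicontinuous. By (4) and a finite subcover, there are constants $\beta,c>0$ and open sets $B_{jl}$, for $j\le K$ and $l\le L$, such that:

- every $G'$ with $f(G')\ge1/3$ satisfies $\min_lG'(B_{jl})>\beta$ for some $j$;
- $f(G)\ge c\prod_lG(B_{jl})$ for every $j$ and every $G$.

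A common $L$ is obtained by padding the lists with the whole space. Put $t_0=\min\{c^2/K,\ c\,2^{-2L/\beta}\}$.

Suppose first that $f(G)\le t_0$, and set $u=(f(G)/c)^{1/L}$, so that $2u^{\beta/2}\le1$. For each $j$, some $B_{jl}$ has $G$-mass at most $u$. The probability that this set receives more than $\beta M$ samples is at most $2^Mu^{\beta M}\le u^{\beta M/2}$. For $M\ge4L/\beta$, a union bound gives

$$
\Pr\{f(\widehat G_M)\ge1/3\}\le Ku^{2L}=\frac{Kf(G)^2}{c^2}\le f(G).
$$

Suppose next that $t_0<f(G)<1/4$. Partitioning $\mathcal Y$ into $N$ sets of diameter at most $\varepsilon$ gives

$$
E[\mathrm W(\widehat G_M,G)]\le\varepsilon+\operatorname{diam}(\mathcal Y)\sqrt{N/M}.
$$

Thus $\widehat G_M\to G$ in probability, uniformly in $G$. Since $f$ is uniformly continuous, the left side of (10) is at most $t_0$ for all such $G$ once $M$ is large.

Finally, (10) is trivial when $f(G)\ge1/4$. This proves (10), and the same argument applies to $1-f$.

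Choose $M$ large enough for both bounds. Let $h:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1/3]$ and equal to $1$ on $[2/3,1]$. The function

$$
g_1(G)=E\big[h(f(\widehat G_M))\big]
$$

is continuous, and a coin with this bias can be flipped using $M$ samples. By the two bounds, $g_1\le4f$ and $1-g_1\le4(1-f)$. Hence $f_1=(8f-g_1)/7$ satisfies

$$
\tfrac47f\le f_1\le\tfrac87f,\qquad \tfrac47(1-f)\le1-f_1\le\tfrac87(1-f).
$$

So $f_1$ meets all the hypotheses placed on $f$, and $f=\frac18g_1+\frac78f_1$. Iterating gives

$$
f=\sum_{k\ge1}\frac18\Big(\frac78\Big)^{k-1}g_k,
$$

where each $g_k$ is the bias of a coin that uses a fixed, finite number of samples. The sampler draws $k$ with these geometric probabilities and flips the corresponding coin. ∎
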